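\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\usr}{\langle\mathtt{user}\rangle}
\newcommand{\asst}{\langle\mathtt{assistant}\rangle}
\newcommand{\db}{\langle\mathtt{database}\rangle}
\newcommand{\eod}{\langle\mathtt{eod}\rangle}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\silu}{SiLU}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\Rot}{Rot}
\newcounter{fact}
\newcommand{\fact}[1]{\par\medskip\refstepcounter{fact}\noindent
  $\blacktriangleright$ \textbf{Fact \thefact: #1}\par\nopagebreak\smallskip}

\title{The Optimal Size of a Transformer for In-Tool Learning}
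\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model that can query a database need not store facts, but it must still parse the question, write the query and phrase the answer. Houliston et al.\ (2025) showed that, for $K$ attributes and strings of bounded length, a transformer with $8$ blocks, embedding dimension $O(K)$ and $O(K^2)$ parameters can do so. In this paper, we reduce these requirements to $2$ blocks, constant embedding dimension and $O(K)$ parameters. The result holds for the Llama architecture, for templates of $O(\log K)$ tokens, and for names and values of any prescribed maximal length $L$. The whole model occupies $O(K\log K+\log L)$ bits. We prove that this is optimal: for a fixed head dimension both terms are necessary at every depth, and a single block requires $\Omega(L^{2/3})$ bits. For templates of arbitrary length $\ell$, the optimal size is $\Theta(K\ell+\log L)$ and three blocks attain it. For a fixed grammar, the size of the smallest tool-using model therefore grows as the double logarithm of the number of facts it can address.
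\end{abstract}

\section{Introduction}
\label{sec:intro}

Language models increasingly answer factual questions by consulting an external source. \citet{houliston} gave this practice a theoretical basis by comparing \emph{in-weight learning}, in which facts are stored in the parameters, with \emph{in-tool learning}, in which they are fetched from a database. The first needs a number of bits linear in the number of facts. For the second, their main theorem gives a transformer with $8$ blocks and $O(K^2)$ parameters, where $K$ is the number of attributes (birthplace, occupation, and so on) that a user may ask about.

That theorem separates the two regimes without determining the cost of tool use. Its bound is quadratic in $K$, although the templates take only about $K$ lines to write down. Its depth is $8$, although the accompanying experiments succeed with depth $2$. Its constants depend on a cap on the length of the strings, and over a fixed vocabulary this also caps the number of facts. This leads to the question we study: how small can a tool-using transformer be, as a function of the grammar and of the length of the names and values?

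\paragraph{Contributions.} We answer this question up to constant factors.
\begin{enumerate}[leftmargin=*]
\item We prove lower bounds for in-tool learning. With templates of length $\ell$ and names of length $L$, a model needs $\Omega(K\ell+\log L)$ bits in the worst case, whatever its depth. A model with one block needs $\Omega(L^{2/3})$ bits (Theorem~\ref{thm:lower}).
\item For $\ell=O(\log K)$, which includes the regime of \citet{houliston}, we construct a two-block transformer with constant embedding dimension and $O(K)$ parameters that meets the lower bound (Theorem~\ref{thm:upper}). The number of parameters does not depend on $L$.
\item For arbitrary templates, we meet the lower bound with three blocks, and come within a logarithmic factor of it with two.
\end{enumerate}
The constructions produce both the tool call and the final answer. They use rotary embeddings, RMS normalization, softmax attention and SwiGLU layers, with all approximation errors accounted for. Table~\ref{tab:compare} summarizes the comparison.

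\begin{table}[t]
\centering
\small
\begin{tabular}{llll}
\toprule
 & \citet{houliston} & Theorem~\ref{thm:upper}(i) & Lower bound\\
\midrule
Blocks & $8$ & $2$ & $2$, if the size is $o(L^{2/3})$\\
Embedding dimension & $O(K)$ & $O(1)$ & \\
Parameters & $O(K^2)$ & $O(K)$ & $\Omega(K)$, at $O(\log K)$ bits each\\
Size in bits & not quantified & $O(K\log K+\log L)$ & $\Omega(K\log K+\log L)$\\
Length $L$ & constant & arbitrary & \\
\bottomrule
\end{tabular}
\caption{\textbf{Cost of in-tool recall} for $K$ attributes and templates of $O(\log K)$ tokens.}
\label{tab:compare}
\end{table}

\paragraph{Related work.}
The task and the bound that we improve are due to \citet{houliston}. One part of the task is copying, for which two-layer constructions are known \citep{jelassi,wen,guo}. In particular, \citet{wen} copy arbitrary binary strings between fixed delimiters with rotary embeddings, constant dimension and polynomially bounded weights, so we do not claim this capability as new. Another part is memorizing templates, and efficient memorization has been studied extensively \citep{vardi,kajitsuka,nichani,dugan,garcia}.

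Stacking a memorizer and a copier does not give our result. A name has no delimiters, and its boundaries are known only once the surrounding template has been recognized. In turn, the template token to be emitted depends on the length of the name. Our construction fits this whole chain into the two blocks that copying alone requires, with an optimal number of bits. On the negative side, the closest results concern one layer \citep{sanford,wen}, or rounded arithmetic without rotary embeddings \citep{guo}. Our $\Omega(\log L)$ bound applies at every depth, with rotary embeddings and exact arithmetic. Appendix~\ref{app:related} gives further comparisons and the origin of the techniques we borrow.

\section{Setting}
\label{sec:setting}

A dataset assigns a value $v$ to each pair made of a name $n$ and an attribute $a\in\mathcal A$. We write $K=|\mathcal A|\ge2$. Names and values are arbitrary nonempty strings of at most $L\ge2$ tokens over a fixed alphabet $\Sigma\supseteq\{\mathtt0,\mathtt1\}$. The vocabulary consists of $\Sigma$ and four role tokens, and has size $\sigma=|\Sigma|+4$. The symbol $\log$ denotes the binary logarithm.

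\paragraph{Sentence format.}
A \emph{grammar} gives seven templates in $\Sigma^*$ to each attribute. They define the dialog $Q\circ T\circ\xi\circ A$, where
\begin{align*}
Q&=\usr\circ\phi_1(a)\circ n\circ\phi_3(a)\circ\asst &&\text{(question)},\\
T&=\chi_1(a)\circ n\circ\chi_3(a)\circ\db &&\text{(tool call)},\\
\xi&=v\circ\asst &&\text{(tool output)},\\
A&=\psi_0(a)\circ n\circ\psi_2(a)\circ v\circ\psi_4(a)\circ\eod &&\text{(answer)}.
\end{align*}
For instance, the four parts may read ``What does Ada Marsh do?'', ``FIND job FOR Ada Marsh'', ``pilot'' and ``Ada Marsh is a pilot.'' We denote by $\ell$ the length of the longest template and by $S\le7K\ell$ the total length of all templates. Our only assumption on the grammar is that $\phi_1(a)$ is not a prefix of $\phi_1(a')$ when $a\ne a'$. In particular, $S\ge K$.

The format of \citet{houliston} is the case where $\psi_0$ and $\psi_4$ are empty and $\chi_3$ is constant. They make the stronger assumption that no $\phi_1(a)$ is a substring of another. The role tokens come from the chat template of their experiments. Their proof, which is written out for the tool call only, uses absolute positions and a unique final question mark instead. For the answer, some marker after $v$ is unavoidable, since otherwise the context does not determine where $v$ ends.

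\paragraph{Architecture.}
By a \emph{transformer} we mean a Llama-style decoder without biases \citep{llama}. Fix $\varepsilon>0$ and an even head dimension $p\ge6$. With $H$ heads, the embedding dimension is $d=Hp$. The state $h_t\in\R^d$ at position $t\ge1$ starts as the embedding of the token $x_t$. Each sublayer reads
\[
z_t=g\odot h_t\big/\sqrt{\varepsilon+\|h_t\|^2/d},
\]
with its own gain vector $g$, and adds its output to $h_t$. A block consists of two sublayers.
\begin{itemize}[leftmargin=*]
\item \emph{Attention.} Each head forms queries $q_t=R^tW_Qz_t$ and keys $k_j=R^jW_Kz_j/\sqrt p$. It averages the values $W_Vz_j$, $j\le t$, with weights $\softmax_j\langle q_t,k_j\rangle$. The matrix $R$ rotates the $i$-th coordinate plane by the angle $\theta^{-2i/p}$ for $0\le i<p/2$, where the positive integer $\theta$ is the rotary base. The concatenated averages are multiplied by $W_O\in\R^{d\times d}$.
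\item \emph{Feedforward.} The output is $W_3(\silu(W_1z_t)\odot W_2z_t)$, where $\silu(y)=y/(1+e^{-y})$. The number of hidden units is arbitrary unless stated otherwise.
\end{itemize}
A last normalization and a linear map give the logits of the next token.

Parameters are dyadic rationals. The \emph{bit length} of a parameter is one plus the number of digits of its fixed-point binary expansion. We write $P$ for the number of parameters, counting every entry of every matrix and gain vector, zeros included. The \emph{size} $B$ is the sum of the bit lengths of these parameters and of $\theta$. Activations are computed exactly.

\begin{defn}[In-tool recall]\label{def:solve}
A transformer \emph{solves the recall task up to length $L$} for a grammar if the following holds for all $a$, $n$ and $v$. Sampled auto-regressively from $Q$, with probability at least $2/3$ it writes $T$ and then, once $\xi$ is appended, writes $A$.
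\end{defn}

Since $v$ is arbitrary, one such model serves every dataset.

\section{In-Tool Lower Bounds}
\label{sec:lower}

This section shows which costs a database cannot remove. Its implicit constants depend only on $\sigma$ and $\varepsilon$.

We begin by describing what later positions can learn about a prefix $w$. Fix a head in any block. By causality, its keys $k_j$ and values $y_j$ over $w$ do not depend on what follows $w$. Define the \emph{profile} of $w$ for this head by
\[
\Pi_w(q)=\big(Z_w(q),V_w(q)\big)=\Bigg(\ln\frac1{|w|}\sum_{j\le|w|}e^{\langle q,k_j\rangle},\ \ \frac{\sum_{j\le|w|}e^{\langle q,k_j\rangle}y_j}{\sum_{j\le|w|}e^{\langle q,k_j\rangle}}\Bigg)\in\R^{1+p}.
\]

\begin{lem}[Prefix replacement]\label{lem:prefix}
Consider a transformer of size $B$ and of any depth.
\begin{enumerate}[label=(\alph*)]
\item All queries lie in a ball of radius $2^{O(B)}$. On this ball, every profile is bounded by $2^{O(B)}$ and is $2^{O(B)}$-Lipschitz.
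\item Let $|w|=|w'|$ and let $s$ be a nonempty string. Suppose that $\|\Pi_w(q)-\Pi_{w'}(q)\|\le\eta$ for every head and every query $q$ that this head issues over $s$ on the input $w\circ s$. Then the last logits on $w\circ s$ and $w'\circ s$ differ by at most $2^{O(B)}\eta$. With one block, the hypothesis is needed only for the queries of the last position.
\end{enumerate}
\end{lem}

\begin{proof}
Let $B_i$ be the total bit length of the parameters of sublayer $i$. Its dimensions are at most $B_i$, so its matrices and gains have norm $2^{O(B_i)}$. The map $h\mapsto h/\sqrt{\varepsilon+\|h\|^2/d}$ is bounded by $\sqrt d$ and is $\varepsilon^{-1/2}$-Lipschitz, and $R$ is an isometry. Hence queries, keys, values and feedforward outputs are bounded by $2^{O(B_i)}$ and are $2^{O(B_i)}$-Lipschitz functions of the state. The same holds for the output layer. In every dimension, log-sum-exp is $1$-Lipschitz for $\|\cdot\|_\infty$, and
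\begin{equation}\label{eq:softmax}
\|\softmax(y)-\softmax(y')\|_1\le2\|y-y'\|_\infty.
\end{equation}
This proves (a), with $B_i$ in place of $B$ for the heads of sublayer $i$.

For (b), let $\Delta_i$ be the largest distance between the states of the two runs, over the positions of $s$, after sublayer $i$. Then $\Delta_0=0$. For a query $q$ issued over $s$, the prefix acts exactly as one token with score $\ln|w|+Z_w(q)$ and value $V_w(q)$. If $q$ and $q'$ are corresponding queries of the two runs, the hypothesis and (a) give
\[
\|\Pi_w(q)-\Pi_{w'}(q')\|\le\eta+2^{O(B_i)}\Delta_{i-1}.
\]
The scores and values of the positions of $s$ differ by at most $2^{O(B_i)}\Delta_{i-1}$. By \eqref{eq:softmax}, we get $\Delta_i+\eta\le2^{O(B_i)}(\Delta_{i-1}+\eta)$. This inequality also holds for feedforward sublayers and for the output layer. Multiplying over $i$ and using $\sum_iB_i\le B$ gives the claim. With one block, the last logits involve no query other than those of the last position.
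\end{proof}

\begin{thm}[Size lower bounds]\label{thm:lower}
The size $B$ of a transformer that solves the recall task up to length $L$ obeys the following bounds.
\begin{enumerate}[label=(\roman*)]
\item For all integers $K\ge2$ and $\ell\ge\log K$, some grammar with $K$ attributes and templates of length at most $\ell$ requires $B=\Omega(K\ell)$.
\item For every grammar and every depth, $pB=\Omega(\log L)$.
\item For every grammar, one block requires $dB=\Omega(L)$, and hence $B=\Omega(L^{2/3})$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Fix distinct binary words $\phi_1(a)=\chi_1(a)$ of length $\ell$. Let each $\psi_2(a)$ range over $\{\mathtt0,\mathtt1\}^\ell$, and leave the other templates empty. Any two of these $2^{K\ell}$ grammars require different answers after a common context, so no transformer solves the task for both. A transformer of size at most $B$ is described by $O(B)$ symbols from a fixed alphabet: write its dimensions in unary, then list $\theta$ and its parameters. Thus $2^{O(B)}\ge2^{K\ell}$ if size $B$ suffices for all these grammars.

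For the other two parts, choose $\eta=2^{-O(B)}$ so that the bound in Lemma~\ref{lem:prefix}(b) is at most $1/2$. Two contexts that require different next tokens cannot have logits this close. Indeed, each required token has probability at least $2/3$, so the difference between their two logits changes by at least $2\ln2>1$ from one context to the other. Partition the range of the profiles into $2^{O(pB)}$ cells of diameter at most $\eta/3$. For a binary word $x$, put $w(x)=\usr\circ\phi_1(a)\circ x$, where $a$ is a fixed attribute.

(ii) By Lemma~\ref{lem:prefix}(a), the ball of queries has a net of $2^{O(pB)}$ points such that moving to the nearest net point changes any profile by at most $\eta/3$. The \emph{signature} of $x\in\{\mathtt0,\mathtt1\}^L$ lists the cell of $\Pi_{w(x)}(q)$ for every head and every net point $q$. There are at most $B$ heads in the model, so a signature takes $2^{O(pB)}$ bits.

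Suppose that $x\ne x'$ have the same signature, and that they first differ at index $i$. Their profiles are then within $\eta$ on the whole ball. Take
\[
s=\phi_3(a)\circ\asst\circ\chi_1(a)\circ x_1\cdots x_{i-1}.
\]
The contexts $w(x)\circ s$ and $w(x')\circ s$ require the different tokens $x_i$ and $x_i'$, which contradicts Lemma~\ref{lem:prefix}(b). All $2^L$ signatures are therefore distinct, and $L\le2^{O(pB)}$.

(iii) Let $m=\lfloor L/2\rfloor$ and $t^*=1+|\phi_1(a)|+|\phi_3(a)|+|\chi_1(a)|+2m$. In the first block, a query depends only on its token and its position, so each head has at most $\sigma$ possible queries at $t^*$. Let the signature of $x\in\{\mathtt0,\mathtt1\}^m$ list the cells of $\Pi_{w(x)}$ at these queries only. It takes $O(HpB)=O(dB)$ bits.

Suppose that $x\ne x'$ have the same signature and first differ at $i$. Consider the names $x\circ\mathtt0^{m-i}$ and $x'\circ\mathtt0^{m-i}$, and take
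\[
s=\mathtt0^{m-i}\circ\phi_3(a)\circ\asst\circ\chi_1(a)\circ x_1\cdots x_{i-1}.
\]
Both $w(x)\circ s$ and $w(x')\circ s$ have length $t^*$, and they require different next tokens. This is again a contradiction, so $m=O(dB)$. Finally, $d^2\le B$ because $W_O$ has $d^2$ entries.
\end{proof}

Part (i), with $\ell=\lceil\log K\rceil$, shows that $\Omega(K)$ parameters are needed when each number in the model has $O(\log K)$ bits. Part (ii) shows that no single transformer handles names of all lengths, even with a database. If the head dimension is allowed to grow, the inequality $p^2\le B$ still gives $B=\Omega((\log L)^{2/3})$.

\section{In-Tool Upper Bound}
\label{sec:upper}

We now show that the size bounds of Section~\ref{sec:lower} are attained, and that one more block removes the obstruction in part (iii). Fix a constant $\kappa$, and call the templates \emph{short} if $\ell\le\kappa\log K$. Templates of bounded length are short, and $\Omega(\log K)$ tokens are needed just to tell $K$ attributes apart. From here on, implicit constants depend only on $\sigma$, $\varepsilon$, $p$ and, for short templates, $\kappa$.

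\begin{thm}[Size upper bound]\label{thm:upper}
For every grammar and every $L$, the recall task up to length $L$ is solved by a transformer within each of the following budgets.
\begin{enumerate}[label=(\roman*)]
\item For short templates: two blocks, $d=O(1)$, $P=O(K)$ and $B=O(K\log K+\log L)$.
\item For all templates: two blocks, $d=O(1)$, $P=O(S)$ and $B=O(S\log S+\log L)$.
\item For all templates: three blocks, $d=O(1)$, $P=O(S/\log S)$ and $B=O(S+\log L)$.
\item For short templates, with exactly $4d$ hidden units in each feedforward sublayer: three blocks, $d=O(\sqrt K)$ and $P=O(K)$, with $O(\log(KL))$ bits per parameter.
\end{enumerate}
In each case, greedy decoding is always correct, and sampling fails with probability at most $e^{-L}$ on each dialog.
\end{thm}

\begin{proof}[Proof sketch]
We outline (i). The complete proof of all four parts is in Appendix~\ref{app:theory}.

\emph{Recognizing the attribute.}
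One head weights position $j$ in proportion to $\beta^{-j}$, for a constant $\beta$. This turns the dialog into a single real number whose leading digits spell $\phi_1(a)$. Different attributes give disjoint intervals. With $2K$ units, the first feedforward sublayer can then look up any constant number of integers attached to $a$.

\emph{Locating the segments.}
Two other heads measure the positions of the role tokens. Every boundary in the dialog is an affine function of these positions and of the template lengths. The model never computes a position $y$ itself. It holds only the ratio $y/t$, where $t$ is the current position. All later steps are unaffected by this common positive factor, so no layer is spent on removing it.

\emph{Copying.}
The score $(2/j-\pi/j^2)/t$ is largest at $j=\pi$. It is linear in the query $(1/t,\pi/t)$, so a head of the second block can fetch the next token of a name or of a value.

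\emph{Writing the templates.}
Each template is stored as a constant number of integers of about $\frac13\log K$ bits. Such an integer has so few possible values that the second feedforward sublayer can tabulate all their digits with $o(K)$ units. It selects a digit or a copied token, according to the current segment.

\emph{Passing to the Llama architecture.}
A large constant coordinate makes the normalization almost linear. Large gains turn $\silu$ into $\relu$, and a slow rotation produces the geometric weights. Only $O(1)$ parameters are affected, which is why $\log L$ enters the size additively.
\end{proof}

Part (iv) shows that the drop from $K^2$ to $K$ parameters does not rely on wide feedforward sublayers. Combining Theorem~\ref{thm:upper}(iii) with Theorem~\ref{thm:lower}(i) and (ii) answers our opening question.

\begin{cor}[Optimal size]\label{cor:optimal}
For $\ell\ge\log K$, the least size that suffices for every grammar with $K$ attributes and templates of length at most $\ell$ is $\Theta(K\ell+\log L)$. For each fixed grammar, the least size is $\Theta(\log L)$ as $L\to\infty$, and two is the least number of blocks that attains it.
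\end{cor}

For a fixed grammar, a dataset on all names of length at most $L$ contains $N=2^{\Theta(L)}$ facts. In-tool learning thus takes $\Theta(\log\log N)$ bits, whereas in-weight learning takes $\Omega(N)$ bits \citep[Theorem~3.2]{houliston}.

\section{Discussion}
\label{sec:discussion}

A tool-using transformer pays for two things: the text of its templates, and enough numerical range to single out one position in its context. Up to constant factors, these two costs add up and there is no other. The quadratic dependence on the number of attributes was a feature of the earlier construction. Depth $2$, at which \citet{houliston} observed tool use in trained models, is the first depth at which a model can be logarithmically small in the length of the names.

\paragraph{Limitations.}
Our results concern expressivity and say nothing about what training finds. The constructions use large gains and a rotary base that grows with the task, polynomially in $K$ and $L$ for short templates. Optimality is measured in fixed-point bits. We do not exclude fewer parameters of much higher precision, and the $\log L$ bound need not survive a format that writes huge numbers with short exponents. Parts (ii) and (iii) of Theorem~\ref{thm:lower} use the success probability in Definition~\ref{def:solve}, and do not cover greedy decoding with vanishing margins. Finally, we leave open whether two blocks can attain size $O(S+\log L)$ for long templates.

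\appendix

\section{Extended Related Work}
\label{app:related}

\paragraph{Memorization and tool use.}
\citet{nichani}, \citet{dugan} and \citet{garcia} store associations between given embeddings at or near the information-theoretic rate. \citet{ravfogel} move the facts into one learned embedding per subject. In our task the vocabulary is fixed, and the keys are strings that run into arbitrary names. \citet{vardi} and \citet{kajitsuka} memorize $N$ labels with about $\sqrt N$ parameters, using growing depth and about $\sqrt N$ bits per parameter. This is why we state optimality in bits. \citet{malach} and \citet{zubic} study what tools add to the computational power of recurrent models, which is a separate question from the size of the calling model.

\paragraph{Limits on copying.}
It is known that softmax attention with bounded scores disperses on long inputs \citep{hahn,velickovic,petrov}, and that small scores make attention compressible \citep{alman}. Theorem~\ref{thm:lower}(ii) turns these ideas into a tight size bound for a whole network. \citet{guo} copy with $O(\log\log L)$-bit floating-point numbers and growing width, using rotations of the values. Their impossibility result comes from rounding and concerns additive positional biases.

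\citet{wen} rule out copying in their one-layer model already at length five. For a Llama block with an arbitrarily wide feedforward sublayer, only a size bound can hold: the pair $(u,X)$ of Fact~\ref{f:attention} determines the whole context, so a wide enough sublayer can tabulate the next token. Our proof of Theorem~\ref{thm:lower}(iii) adapts the communication method of \citet{peng} and \citet{sanford} to the augmented indexing problem \citep{miltersen}.

\paragraph{Techniques.}
Several devices in Appendix~\ref{app:theory} are borrowed. Uniform attention to a start token yields $1/t$ \citep{kazemnejad}. Quadratic scores select a position \citep[see][]{yang}. Scores linear in the distance are those of \citet{press}. A large constant neutralizes normalization \citep{akyurek}. Packing labels into integers appears in \citet{vardi}, and tabulating all short blocks once goes back to \citet{lupanov}. The two-stage lookup of width $\sqrt K$ is in the spirit of \citet{yun}.

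\section{Theoretical Details}
\label{app:theory}

This appendix proves Theorem~\ref{thm:upper}. We first reduce the Llama architecture to a simpler one, and then give the construction in the simpler one.

\subsection{Reference networks}

A \emph{reference network} is a causal residual network of attention and feedforward sublayers, with the following conventions.
\begin{itemize}[leftmargin=*]
\item There is no normalization, and the logits are linear in the last state.
\item The embedding and the sublayers write to pairwise disjoint sets of coordinates. One coordinate of the embedding always equals $1$.
\item A head has values in $\R^3$ and scores $\langle W_Qh_t,W_Kh_j\rangle+\gamma(t-j)$. Here queries and keys lie in $\R^2$, and $\gamma\in\R$ is the \emph{slope} of the head.
\item A feedforward sublayer computes $W_3(\relu(W_1h)\odot W_2h)$ with dyadic matrices. Each \emph{unit} thus computes $\relu(y)\,y'$ for two linear forms, its \emph{gate} $y$ and its \emph{multiplier} $y'$.
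\end{itemize}
For $M\ge2$, call the network \emph{$M$-bounded} if it has at most three blocks, and if its dimensions, its number of heads, its input length and the absolute values of its weights and slopes are at most $M$. Its sublayers are composed of linear maps, products, $\relu$ and softmax. By \eqref{eq:softmax}, they satisfy:
\begin{quote}
$(\ast)$ On states with entries at most $M^c$ in absolute value, the outputs and the Lipschitz constant of a sublayer are at most $M^{c'}$, where $c'$ depends only on $c$.
\end{quote}
Distances here are taken in the maximum norm over positions and coordinates.

\begin{lem}[Simulation]\label{lem:simulate}
Take an $M$-bounded reference network with $d_0$ coordinates and at most $H_0$ heads per block. Let $d$ be a multiple of $p$ with $\max(d_0+1,pH_0)\le d\le M$. There is a transformer of embedding dimension $d$, with as many blocks, whose logits are within $1$ of those of the reference network. It has the same feedforward matrices, padded with zeros. Its other parameters and its rotary base have $O(\log M)$ bits each.
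\end{lem}

\begin{proof}
Let $\Lambda$ be a large integer, and allow real parameters for now. Put $\nu_i=\Lambda^2$ if coordinate $i$ is written by a feedforward sublayer, and $\nu_i=1$ otherwise. We represent a reference state $h$ by
\[
(\Lambda^3,\ \nu\odot h,\ 0,\dots,0)\in\R^d.
\]
The first entry comes from the embedding and is never modified.

\emph{Normalization.} Give coordinate $i$ of $h$ the gain $\Lambda^3/(\nu_i\sqrt d)$, and give the other coordinates gain zero. The normalized vector is then $\rho h$, padded with zeros, where
\[
\rho=\Big(1+\frac{d\varepsilon+\|\nu\odot h\|^2}{\Lambda^6}\Big)^{-1/2},\qquad 0\le1-\rho\le\frac{d\varepsilon+\|h\|^2}{\Lambda^2}.
\]
We use these gains before attention and before the logits. Before feedforward sublayers we multiply them by $\Lambda$.

\emph{Feedforward sublayers.} We have $|\silu(y)-\relu(y)|\le|y|e^{-|y|}\le1$. A unit with reference gate $y$ and multiplier $y'$ therefore outputs
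\[
\silu(\Lambda\rho y)\,\Lambda\rho y'=\Lambda^2\big(\rho^2\relu(y)\,y'+\epsilon\big),\qquad|\epsilon|\le|y'|/\Lambda.
\]
The factor $\Lambda^2$ is the scale of the coordinates being written.

\emph{Attention.} Set $\theta=\Lambda^{p/2}$, so that plane $i$ rotates by $\Lambda^{-i}$. In plane $1$, use the constant coordinate to form the query $\sqrt p\,(\gamma\Lambda,0)$ and the key $(0,1)$. In plane $2$, place $\sqrt p$ times the reference query, and the reference key. Queries and keys are zero in the other planes. The score is
\[
\rho_t\rho_j\Big(\gamma\Lambda\sin\frac{t-j}{\Lambda}+\Big\langle\Rot\Big(\frac{t-j}{\Lambda^2}\Big)W_Qh_t,\ W_Kh_j\Big\rangle\Big),
\]
where $\Rot$ denotes a plane rotation. On states bounded by $M^{O(1)}$, this is within $M^{O(1)}/\Lambda^2$ of the reference score. The value, output and logit matrices are those of the reference network, padded with zeros. Unused heads are zero.

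\emph{Errors.} In the coordinates $h$, each sublayer is thus within $M^{O(1)}/\Lambda$ of its reference version on states bounded by $M^{O(1)}$. By $(\ast)$ and induction over the at most six sublayers, the states and the logits are within $M^{O(1)}/\Lambda$ of the reference ones, provided this quantity is at most $1$. None of the exponents depends on $\Lambda$. Hence some $\Lambda=M^{O(1)}$ makes the error on the logits at most $1/2$.

All parameters now have magnitude $M^{O(1)}$. Normalization is bounded and Lipschitz, $\silu$ is Lipschitz, and \eqref{eq:softmax} holds. As the depth is bounded, the logits are $M^{O(1)}$-Lipschitz in the parameters, within distance $1$ of their present values. Rounding the parameters outside the feedforward matrices to $O(\log M)$ binary places therefore adds an error of at most $1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Identify the tokens with the integers $1,\dots,\sigma$, and put $\beta=\sigma+2$. A dialog $x_1x_2\cdots$ has at most $\bar L=7\ell+5L+5$ tokens. We call a number \emph{moderate} if its magnitude is at most $(2^\ell S\bar L)^{O(1)}$. All weights and slopes below will be moderate.

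Let $s_1<s_2<s_3$ be the positions of the first $\asst$, of $\db$ and of the second $\asst$. Then
\begin{equation}\label{eq:layout}
\begin{aligned}
s_1&=2+|\phi_1(a)|+|n|+|\phi_3(a)|,\\
s_2&=s_1+|\chi_1(a)|+|n|+|\chi_3(a)|+1,\\
s_3&=s_2+|v|+1.
\end{aligned}
\end{equation}
The \emph{first turn} consists of the positions $s_1\le t<s_2$. The \emph{second turn} consists of the positions $t\ge s_3$ that precede $\eod$. At each of these positions, the network must predict $x_{t+1}$. The two turns write the following \emph{segments}, respectively:
\[
\chi_1(a),\quad n,\quad\chi_3(a)\circ\db\qquad\text{and}\qquad\psi_0(a),\quad n,\quad\psi_2(a),\quad v,\quad\psi_4(a)\circ\eod.
\]
Three of these eight segments are \emph{copies}. The other five depend only on $a$ and are called \emph{literals}.

A segment $\omega$ that starts at position $\alpha$ has the \emph{counter} $k=t+1-\alpha$. It is \emph{active} if $0\le k<|\omega|$. At each position of a turn, exactly one segment of that turn is active, and $x_{t+1}=\omega[k]$, where indices start at $0$.

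We now build a reference network. The embedding of $x_t$ contains the constant $1$, the integer $x_t$, and the indicators of $\usr$, $\asst$ and $\db$. When there are three blocks, the attention sublayer of the middle one is zero. We treat parts (i)--(iii) first and return to (iv) at the end.

\fact{three heads in the first block compute the statistics below.}\label{f:attention}
For $c\in\{\asst,\db\}$, define
\[
u=\frac1t,\qquad u'=\frac{\ind{t\ge s_2}}t,\qquad X=\frac{\sum_{j\le t}\beta^{-j}x_j}{\sum_{j\le t}\beta^{-j}},\qquad\mu_c=\frac1t\sum_{j\le t}\Big(j-\frac{t+1}2\Big)\ind{x_j=c}.
\]
All three heads have zero queries and keys. A head of slope $0$ averages the three indicators, which gives $u$ and $u'$ exactly. A head of slope $\ln\beta$ with value $x_j$ gives $X$ exactly.

The third head has slope $-\delta$, with $\delta>0$, and averages the indicators with weights proportional to $e^{\delta j}$. Let $g_c(\delta)$ be its output for the indicator $I_j=\ind{x_j=c}$. With expectations taken under these weights,
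\[
g_c'=\mathrm{Cov}(j,I_j),\qquad g_c''=\mathbb E\big[(j-\mathbb Ej)^2(I_j-\mathbb EI_j)\big].
\]
Thus $g_c'(0)=\mu_c$ and $|g_c''|\le\bar L^2$. The output matrix writes $(g_c(\delta)-g_c(0))/\delta$, which is within $\delta\bar L^2$ of $\mu_c$.

Until Fact~\ref{f:logits}, we analyze the network with these two coordinates replaced by the exact values $\mu_c$. No later weight depends on $\delta$.

\fact{the number $X$ determines the attribute.}\label{f:intervals}
Let $w^a=\usr\circ\phi_1(a)$, $r_a=|w^a|$ and $\zeta_a=(\beta-1)\sum_{j=1}^{r_a}\beta^{-j}w^a_j$. We claim that, in both turns of a dialog with attribute $a$, and for every $b\in\mathcal A$,
\begin{equation}\label{eq:gap}
\zeta_a\ge\zeta_b\ \Longrightarrow\ X\ge\zeta_b,\qquad\qquad\zeta_a<\zeta_b\ \Longrightarrow\ X\le\zeta_b-\beta^{-r_b}.
\end{equation}
In the average $X$, position $j$ has weight at least $(\beta-1)\beta^{-j}$. Over $j\le r_a$, these lower bounds sum to $1-\beta^{-r_a}$. The remaining mass multiplies numbers in $[0,\sigma]$, so
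\[
\zeta_a\le X\le\zeta_a+\sigma\beta^{-r_a}.
\]
This gives the first implication.

Now let $b\ne a$. As neither $w^a$ nor $w^b$ is a prefix of the other, they first differ at some index $i\le\min(r_a,r_b)$. Suppose that $w^a_i<w^b_i$, and put $\zeta=(\beta-1)\sum_{j\le i}\beta^{-j}w^a_j$. Then
\[
\zeta_a+\sigma\beta^{-r_a}\le\zeta+\sigma\beta^{-i},\qquad\zeta_b\ge\zeta+(\beta-1)\beta^{-i}=\zeta+(\sigma+1)\beta^{-i}.
\]
Hence $\zeta_a<\zeta_b$ and $X\le\zeta_b-\beta^{-i}\le\zeta_b-\beta^{-r_b}$. By symmetry, $w^a_i>w^b_i$ gives $\zeta_a>\zeta_b$. This proves \eqref{eq:gap}, and shows that the numbers $\zeta_a$ are distinct.

\fact{with $2K+1$ units, the first feedforward sublayer writes $u^2$ everywhere, and $f(a)/t$ in both turns for any given tables $f:\mathcal A\to\Z$.}\label{f:tables}
One unit computes $\relu(u)\,u=u^2$. For each $b\in\mathcal A$, two units compute
\[
\Big(\relu\big(\beta^{r_b}(X-\zeta_b)+1\big)-\relu\big(\beta^{r_b}(X-\zeta_b)\big)\Big)\,u,
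\]
which equals $\ind{\zeta_a\ge\zeta_b}/t$ by \eqref{eq:gap}. Their gate weights are integers of $O(r_b)$ bits. List the attributes as $b_1,\dots,b_K$ by increasing $\zeta$, and put $f(b_0)=0$. Giving the $i$-th pair of units the output weight $f(b_i)-f(b_{i-1})$ produces a sum that telescopes to $f(a)/t$.

We use a constant number of tables, with entries of $O(\log S)$ bits. They are the seven template lengths and the tables introduced in Fact~\ref{f:decode}.

\fact{the counter and the length of every segment are readable in its turn.}\label{f:readable}
Call a quantity $y$ \emph{readable} in a turn if, for all dialogs and all positions $t$ of that turn, $y/t$ is one fixed linear function of the state at $t$. Linear combinations of readable quantities are readable. After the first block, $1$, $t$ and all table entries $f(a)$ are readable in both turns.

In the first turn, $s_1/t=\mu_{\asst}+(1+u)/2$. So $s_1$ is readable, and then so is $|n|$ by \eqref{eq:layout}. In the second turn,
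\[
s_2/t=\mu_{\db}+(1+u)/2,\qquad(s_1+s_3)/t=\mu_{\asst}+1+u.
\]
By \eqref{eq:layout}, $2|n|=s_2-3-|\phi_1(a)|-|\phi_3(a)|-|\chi_1(a)|-|\chi_3(a)|$. Hence $|n|$, $s_1$, $s_3$ and $|v|$ are readable, in this order. The start of a segment is $s_1+1$ or $s_3+1$ plus the lengths of the earlier segments of its turn, and the claim follows. All the coefficients are dyadic with $O(1)$ bits.

We will use the following identities. If $y$ is a readable integer and $y'$ is a linear function of the state, then
\begin{align}
\frac{\ind{y\ge0}\,y'}t&=\Big(\relu\frac{y+1}t-\relu\frac yt\Big)\,y',\label{eq:step}\\
\frac{\ind{y=0}}t&=\relu\frac{y+1}t-2\relu\frac yt+\relu\frac{y-1}t.\label{eq:hat}
\end{align}
They take two and three units, respectively.

\fact{for each copy, one head of the last block writes a number $\hat x$ with $|\hat x-x_{t+1}|\le1/8$ whenever that copy is active.}\label{f:copy}
Let $\pi=2+|\phi_1(a)|+k$ for a copy of $n$, and $\pi=s_2+1+k$ for the copy of $v$. In the turn of the copy, $\pi$ is readable. When the copy is active, $1\le\pi\le t$ and $x_{t+1}=x_\pi$.

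Use slope $0$, query $\lambda_1(2/t,-\pi/t)$, key $(1/j,1/j^2)$ and value $x_j$. The score of position $j$ is
\[
\frac{\lambda_1}t\Big(\frac2j-\frac\pi{j^2}\Big)=\frac{\lambda_1}{t\pi}\Big(1-\frac{(j-\pi)^2}{j^2}\Big).
\]
Position $\pi$ thus leads every other position by at least $\lambda_1/\bar L^4$. With $\lambda_1=\bar L^4\ln(8\sigma\bar L)$, the other positions have total weight at most $1/(8\sigma)$, which proves the claim.

\fact{every literal has a constant number of decoders.}\label{f:decode}
A \emph{decoder} for a literal $\omega=\omega(a)$ is a pair $(J,F)$. Here $J$ is an integer, readable before the last block in the turn of $\omega$, and $F:\Z\to\{0,\dots,\beta-1\}$ is a fixed function with finite support. We construct decoders such that, throughout that turn,
\begin{equation}\label{eq:decode}
\sum_{(J,F)}F(J)=\begin{cases}\omega[k]&\text{if $\omega$ is active,}\\0&\text{otherwise.}\end{cases}
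\end{equation}
This is the only step in which parts (i)--(iii) differ.

\emph{Part (ii).} Tabulate a bijection $\iota:\mathcal A\to\{0,\dots,K-1\}$, and let $J=Kk+\iota(a)$. This integer determines $(k,a)$, so \eqref{eq:decode} defines a function $F$. Its support has at most $S+K$ points, each of $O(\log S)$ bits.

\emph{A digit table.} For the other parts, put $m=\lceil\frac13\log_\beta S\rceil\ge1$ and $G=\beta^m$. The \emph{code} of a word $y_0\cdots y_{m-1}$ over $\{0,\dots,\sigma\}$ is $\sum_iy_i\beta^i\in[0,G)$. For $0\le i<m$ and $0\le c<G$, let $F^*(Gi+c)$ be the $i$-th digit of $c$ in base $\beta$. Let $F^*$ vanish outside $[0,mG)$. Its support has at most $mG=O(S^{1/3}\log S)$ points.

\emph{Part (i).} Pad $\omega(a)$ with zeros and cut it into $\lceil(\ell+1)/m\rceil$ words of length $m$. This number is bounded, since $\ell\le\kappa\log K$ and $S\ge K$. Tabulate their codes $c_0(a),c_1(a),\dots$, and use the decoders $(J_i,F^*)$ with
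\[
J_i=G(k-im)+c_i(a).
\]
We have $J_i\in[0,mG)$ exactly when $im\le k<(i+1)m$. In that case $F^*(J_i)$ is entry $k$ of the padded literal. This gives \eqref{eq:decode}.

\emph{Part (iii).} Concatenate the strings $\omega(b)$, $b\in\mathcal A$, into one string of length at most $S+K\le2S$. Tabulate the offset $o(a)$ at which $\omega(a)$ begins, and put $y=o(a)+k$. Pad the string with zeros and cut it into words of length $m$, with codes $c_0,\dots,c_r$, where $r\le2S/m$. Define $\Phi:\Z\to\Z$ by $\Phi(y)=c_i-Gmi$, where $i$ is the point of $\{0,\dots,r\}$ nearest to $\lfloor y/m\rfloor$. Set
\[
J=Gy+\Phi(y)-C_1\big(1-\ind{k\ge0}+\ind{k\ge|\omega|}\big),
\]
where $C_1$ is a moderate integer larger than $Gy+\Phi(y)$ for all $|y|\le2S+\bar L$. If $\omega$ is active, then $J=G\,(y\bmod m)+c_{\lfloor y/m\rfloor}$, and so $F^*(J)=\omega[k]$. Otherwise $J<0$ and $F^*(J)=0$.

The function $\Phi$ is a constant plus $r$ steps. By \eqref{eq:step}, the middle feedforward sublayer can therefore write $(J-Gy)/t$ with $O(S/\log S)$ units, after which $J$ is readable. Its weights have $O(\log S)$ bits, except for the $O(1)$ weights that involve $C_1$.

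\fact{the last feedforward sublayer writes a number $Y$ with $|tY-x_{t+1}|\le1/8$ in both turns.}\label{f:select}
Let $Y$ be the sum of the following terms, built from \eqref{eq:step} and \eqref{eq:hat}:
\begin{itemize}[leftmargin=*]
\item $F(i)\,\ind{J-i=0}/t$, for every decoder $(J,F)$ and every $i$ in the support of $F$;
\item $\big(\ind{k\ge0}-\ind{k-|\omega|\ge0}\big)\,\hat x/t$, for every copy $\omega$.
\end{itemize}
By Facts~\ref{f:copy} and~\ref{f:decode}, the terms that belong to the current turn sum to a number within $1/(8t)$ of $x_{t+1}/t$.

It remains to silence the units that belong to the other turn. By $(\ast)$, there is a moderate $C_2$ such that $C_2/\bar L$ exceeds all the gates above, at all positions of all dialogs. Let the first attention sublayer write two more coordinates, $C_2u'$ and $C_2(u-u')$. Subtract the former from the gates of the first turn's units, and the latter from those of the second turn's units. In a unit's own turn, the subtracted quantity is $0$. In the other turn it is $C_2/t$, so the unit outputs $0$. The new feedforward weights all equal $-1$.

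\fact{a transformer writes $T$ and $A$ with probability at least $1-e^{-\bar L}$.}\label{f:logits}
Give token $c$ the logit
\[
\lambda_2\,(2cY-c^2u)=\frac{\lambda_2}t\big((tY)^2-(c-tY)^2\big).
\]
By Fact~\ref{f:select}, the correct token leads every other one by at least $\frac{\lambda_2}t\big((\frac78)^2-(\frac18)^2\big)\ge\frac{3\lambda_2}{4\bar L}$. Choose a moderate $\lambda_2$ for which this lead is at least $\bar L+\ln(\sigma\bar L)+4$.

We now restore the approximate values of $\mu_c$ from Fact~\ref{f:attention}. By $(\ast)$, this changes the logits by at most $\delta$ times a moderate number that does not depend on $\delta$. Choose $\delta$, with $1/\delta$ moderate, so that the change is at most $1$. We obtain an $M$-bounded reference network with
\[
\log M=O(\ell+\log S+\log L).
\]
Lemma~\ref{lem:simulate} turns it into a transformer, and changes the logits by at most $1$ again.

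After every correct context, the correct token therefore leads by at least $\bar L+\ln(\sigma\bar L)$. Greedy decoding is exact by induction. Under sampling, each step fails with probability at most $e^{-\bar L}/\bar L$, and there are at most $\bar L$ steps. The total failure probability is at most $e^{-\bar L}\le e^{-L}<1/3$.

\fact{the budgets of parts (i)--(iii) are met.}\label{f:budget}
The reference network has a constant number of coordinates and at most three heads per block, so we can take $d=O(1)$. There are then $O(1)$ parameters outside the feedforward matrices. Together with $\theta$ and the weights that involve $C_1$, they take $O(\log M)=O(S+\log L)$ bits. Each unit accounts for $O(1)$ further parameters.

The words $\phi_1(a)$ form a prefix code, so Kraft's inequality and convexity give $S\ge K\log_{|\Sigma|}K$. Also $K\log(S/K)\le S$. Adding these bounds yields
\[
K\log S=O(S).
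\]
Hence the first feedforward sublayer has $O(K)=O(S/\log S)$ units, and takes $O(\sum_br_b+K\log S)=O(S)$ bits. The remaining units have weights of $O(\log S)$ bits, apart from those already counted. Their number is
\[
O(S^{1/3}\log S)\ \text{ in (i)},\qquad O(S)\ \text{ in (ii)},\qquad O(S/\log S)\ \text{ in (iii)}.
\]
This proves (ii) and (iii). It also proves (i), because short templates have $S=O(K\log K)$.

\fact{splitting the table lookup in two stages gives part (iv).}
Start from the network of part (i), and put $r=\lceil\sqrt K\rceil$. Split the attributes, ordered by $\zeta$, into at most $r$ consecutive groups of at most $r$ members. In Fact~\ref{f:tables}, keep only the units of the first member of each group, and add a copy of them with multiplier $1$ in place of $u$. The telescoping sum now evaluates any integer function of the group of $a$, with or without the factor $1/t$.

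Let $b_1,b_2,\dots$ be the members of that group in increasing order, and put $f(b_0)=0$. For each $i\le r$ and each table $f$, the first feedforward sublayer writes
\[
\tau_i=\beta^{\ell+1}\zeta_{b_i}\in\Z\qquad\text{and}\qquad D_{f,i}=\frac{f(b_i)-f(b_{i-1})}t.
\]
Both are set to zero if the group has fewer than $i$ members. A middle block then computes
\[
\sum_{i\le r}\Big(\relu\big(\beta^{\ell+1}X-\tau_i+1\big)-\relu\big(\beta^{\ell+1}X-\tau_i\big)\Big)D_{f,i}.
\]
This equals $f(a)/t$ by \eqref{eq:gap}, since $r_b\le\ell+1$ for every $b$.

Facts~\ref{f:readable}--\ref{f:logits} now apply as in part (i), with the tables available after the middle block. The last block has $O(S^{1/3}\log S)=O(\sqrt K)$ units. The network thus has $O(\sqrt K)$ coordinates, and $O(\sqrt K)$ units in each block. In Lemma~\ref{lem:simulate}, choose $d=O(\sqrt K)$ large enough that every block has at most $4d$ units, and pad each block to exactly $4d$. Then $P=O(d^2)=O(K)$, and every parameter has $O(\log M)=O(\log(KL))$ bits. This completes the proof of Theorem~\ref{thm:upper}.\qed

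\end{document}
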